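# Learning Read-Constant Polynomials of Arbitrary Degree Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial over a finite ring, together with a set of accepted values, computes a Boolean function. Chattopadhyay, Gavaldà, Hansen and Thérien learn such functions from membership queries in polynomial time when two quantities are constant: the degree, and the number $k$ of monomials in which a variable may appear. We show that the degree need not be bounded at all. For every finite ring and constant $k$ we give a deterministic polynomial time algorithm whose output is again a read-constant polynomial over that ring. The constant must be allowed to grow, since keeping $k$ unchanged is NP-hard over $\mathbb Z_6$. With circuits as hypotheses we obtain running time $n^{k^{o(1)}}$, so polynomials with polynomially many monomials are exactly learnable in time $2^{n^{o(1)}}$. Over $\mathbb Z_m$, quasipolynomially many queries suffice for them if and only if OR requires degree $n^{\Omega(1)}$.

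## 1 Introduction

Counting modulo a composite number is among the least understood resources in circuit complexity. One of its simplest instances is a polynomial $P$ over a finite ring $\mathcal R$, equipped with an accepting set $A\subseteq\mathcal R$. The pair accepts a Boolean input $x$ when $P(x)\in A$. Over $\mathbb Z_m$ this is a depth-two circuit, with a generalized $\mathrm{MOD}_m$ gate above ANDs of unnegated variables. Barrington, Beigel and Rudich [2] showed that degree $O(n^{1/r})$ suffices for OR when $m$ has $r$ distinct prime factors. The lower bound of Tardos and Barrington [19] is only logarithmic, even for $m=6$.

The model is awkward for a learner, because a membership query reveals only whether the value lies in the unknown set $A$. Chattopadhyay, Gavaldà, Hansen and Thérien [5] overcame this for polynomials that have constant degree and are *read-constant*, meaning that each variable occurs in a constant number of monomials. They use a *magic set*: constantly many variables on which the polynomial already attains its whole range, all other variables being 0. The magic set interacts with few other variables, so it can be used to probe the rest of the polynomial. They ask whether the restriction on reads can be lifted.

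We ask the opposite question. *Can one keep the restriction on reads and drop the restriction on degree?* At first sight the degree is what makes everything work. The read-once polynomial $x_1\cdots x_n$ has no small magic set, vanishes on all inputs of low weight, and makes every variable interact with every other.

**Our Results** The answer is yes. For fixed $\mathcal R$ and $k$, functions computed by read-$k$ polynomials of any degree are exactly learnable in deterministic polynomial time from nonadaptive membership queries. The output is a read-$k'$ polynomial over $\mathcal R$, where $k'$ depends only on $\mathcal R$ and $k$ (Theorem 13). Unless $\mathrm P=\mathrm{NP}$, one cannot insist on $k'=k$, already for $\mathbb Z_6$ and $k=11$ (Theorem 15).

If the hypothesis may be a circuit, the running time is $n^{k^{o(1)}}$ (Theorem 17). In [5], time $n^{(\log n)^{o(1)}}$ is obtained for $k=o(\log\log n)$ and degree $o(\log\log\log n)$. We obtain it for polylogarithmic $k$ and every degree. For polynomial $k$ the time is $2^{n^{o(1)}}$.

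We also show that the factorization of the modulus affects the number of queries. For fixed $k$, the exponent of $n$ is $\Theta(\log k)$ for prime powers, but is $\Omega((\log k)^r/(\log\log k)^{r-1})$ for a modulus with $r$ prime factors (Theorem 19). For $r\ge2$ our upper and lower bounds do not meet. The exponent is polylogarithmic in $k$ exactly when OR requires degree $n^{\Omega(1)}$ (Theorem 20).

**Overview of Our Techniques** We work near the all-ones input. A random restriction shows that a read-$k$ function is determined by its values on inputs with few zeros, through a rule that can be applied locally. Iterating the rule predicts the function everywhere.

Most of the work goes into recovering a polynomial. Setting a variable to 0 kills at most $k$ monomials. When many sets of killed monomials form a sunflower, a majority vote simulates a new, *virtual* variable, which kills only the core and adds a fixed ring element to the value. We prove that constantly many virtual variables can do the job of a magic set. They divide the cube into constantly many regions. On each region we interpolate a polynomial modulo a subgroup that the accepting set cannot detect, and we then glue the pieces together.

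**Relations to Existing Work** The closest work is [5], which builds on a theorem of Péladeau and Thérien [13] and follows the degree-one algorithm of Gavaldà and Thérien [9]. We know of no earlier polynomial time algorithm for read-constant polynomials of unbounded degree with accepting sets over $\mathbb Z_6$, and of no subexponential one for sparse polynomials in this model.

Much more is known when the learner sees the value of the polynomial, as it does over $\mathbb Z_2$. Roth and Benedek [16] and Clausen et al. [6] studied interpolation of sparse polynomials from inputs with few zeros. Our Lemma 11 is a routine argument of this kind, and Lemma 18 adapts their lower bound. Equivalence queries give polynomial time over fields [17, 3]. See also the survey [4] and the recent paper [8]. Over a fixed prime field an accepting set can be removed at polynomial cost in sparsity, but this does not preserve the number of reads, and the method does not extend to $\mathbb Z_6$. For richer circuit classes there are algorithms that achieve nontrivial savings over time $2^n$ [18, 11].

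We borrow three ideas. Moving a Hamming ball along a path, as in Theorem 3, is due to Gopalan, Nisan, Servedio, Talwar and Wigderson [10], who did it for functions of low sensitivity. Closing a family under sunflower cores is familiar from Razborov's monotone lower bounds [15]. Hypergraph colouring was used for hardness of proper learning from examples by Pitt and Valiant [14]. For query learning, the closest analogue of Theorem 15 is the hardness of read-thrice DNF [1].

## 2 Preliminaries

### 2.1 Polynomials over Finite Rings

Throughout, $\mathcal R$ is a fixed finite commutative ring with unit, and $g=|\mathcal R|\ge2$. Variables range over $\{0,1\}$ and polynomials are multilinear, so each function $\{0,1\}^n\to\mathcal R$ has exactly one polynomial. Only the additive group of $\mathcal R$ matters, and we sometimes take coefficients in a quotient of it. We write $x_M=\prod_{i\in M}x_i$ and identify this monomial with the set $M$.

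A polynomial is *read-$k$* if each variable lies in at most $k$ monomials with nonzero coefficient. Let $F_{\mathcal R,k}$ be the class of Boolean functions computed by pairs $(P,A)$ with $P$ read-$k$, of any degree. This class is closed under fixing variables to constants.

We name an input by its *zero set*: $P[Z]$ and $f[Z]$ are the values at the point that is 0 on $Z\subseteq[n]$ and 1 elsewhere. Translating $P$ and $A$ together, we may assume $P[\emptyset]=0$. Let $U$ be the set of nonconstant monomials of $P$, and put

$$S_i=\{M\in U: i\in M\},\qquad S_Z=\bigcup_{i\in Z}S_i .$$

Let the *weight* $w(M)$ be minus the coefficient of $M$, and extend $w$ additively to sets of monomials. Then

$$P[Z]=w(S_Z).$$

Conversely, let $B_1,\dots,B_N$ be sets of size at most $k$ in any universe with weights in $\mathcal R$. Then $Z\mapsto w(\bigcup_{i\in Z}B_i)$ is given by the read-$k$ polynomial $\sum_y w(y)\big(1-\prod_{i:\,y\in B_i}x_i\big)$.

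Sets $B_1,\dots,B_q$ form a *sunflower* with *core* $B$ if they all contain $B$ and the *petals* $B_j\setminus B$ are pairwise disjoint. Petals may be empty. By the Erdős–Rado lemma [7], every sequence of more than $\ell!\,q^{\ell+1}$ sets of size at most $\ell$ has $q$ terms that form a sunflower.

### 2.2 Structural Properties of Polynomials

We start from the following consequence of [13].

**Theorem 1 ([5, Corollary 4]).** *For each $d$ there is a constant $c'(\mathcal R,d)$ with the following property. If two Boolean functions are computed by polynomials of degree at most $d$ over $\mathcal R$, with any accepting sets, and agree on all zero sets of size at most $c'(\mathcal R,d)$, then they are equal.*

In [5] this is stated for inputs with few ones. The substitution $x_i\mapsto1-x_i$ preserves degree and gives the form above.

**Lemma 2.** *Let $k,d\ge1$, $u>c'(\mathcal R,d)$ and $t\ge u(2ku)^{1/d}$ be integers. There is a rule $\Phi$, computable in time $2^{O(t+u^d)}$, that recovers the value at the all-zero input of any $f\in F_{\mathcal R,k}$ on $t+1$ variables from its other values.*

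*Proof.* For each set $T$ of $u$ variables, let $f_T$ be $f$ with the variables outside $T$ fixed to 0. We know $f_T$ everywhere except at its all-zero input. Search exhaustively for a polynomial of degree at most $d$ on $T$ and an accepting set that match the known values. Let $T$ vote for the value of this pair at the all-zero input, or for 0 if there is no such pair. The rule $\Phi$ takes the majority. There are at most $2^g g^{u^d+1}$ pairs for each $T$, which gives the time bound.

Let $(P,A)$ compute $f$ with $P$ read-$k$. If $T$ contains no monomial of $P$ of degree above $d$, then $f_T$ is computed in degree $d$, and $T$ votes correctly by Theorem 1. There are at most $k(t+1)$ nonconstant monomials. Hence a random $T$ votes incorrectly with probability at most

$$k(t+1)\Big(\frac{u}{t+1}\Big)^{d+1}=ku\Big(\frac u{t+1}\Big)^d<\frac12 .\qquad\square$$

**Theorem 3.** *Let $t$ and $\Phi$ be as in Lemma 2. Any value of an $n$-variable function $f\in F_{\mathcal R,k}$ can be computed from the values $f[Y]$ with $|Y|\le t$, using at most $n^{t+1}$ applications of $\Phi$.*

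*Proof.* Let $Z=\{i_1,\dots,i_s\}$ and $Z_j=\{i_1,\dots,i_j\}$. For $j=0,\dots,s$ we tabulate $f[Z_j\cup Y]$ for all $Y\subseteq[n]\setminus Z_j$ with $|Y|\le t$. Table 0 is given, and table $s$ contains $f[Z]$.

Consider the entry $Y$ of table $j+1$. If $|Y|<t$, it is the entry $Y\cup\{i_{j+1}\}$ of table $j$. Otherwise consider the restriction $X\mapsto f[Z_j\cup X]$ for $X\subseteq Y\cup\{i_{j+1}\}$. It is a member of $F_{\mathcal R,k}$ on $t+1$ variables. Table $j$ holds all its values except the one we want, and $\Phi$ supplies that one. □

Write $t(k)$ for the least $t$ that Lemma 2 allows with $d=1$. Thus $t(k)=O(k)$. Larger values of $d$ will be used in Sect. 5.

**Corollary 4.** *Two members of $F_{\mathcal R,k}$ that agree on all zero sets of size at most $t(k)$ are equal.*

*Remark 5.* The choice of the all-ones input matters. The functions $0$ and $x_1\cdots x_n$ agree everywhere else.

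## 3 Learning with Membership Queries

Theorem 3 already predicts the target in polynomial time when $k$ is constant. We now recover a polynomial for it. Fix a read-$k$ pair $(P,A)$ computing $f$, with $P[\emptyset]=0$. In this section all constants depend only on $\mathcal R$ and $k$. As in [5], the algorithm makes a guess from a polynomial-size set of possibilities and checks the result at the end.

### 3.1 Virtual Variables

Put $\ell=k^2$, $t=t(\ell+1)$ and $q=2\ell t+1$. A *virtual variable* is a pair $(B,h)$ with $B\subseteq U$, $|B|\le\ell$ and $h\in\mathcal R$. Setting it to 0 is meant to kill the monomials in $B$ and add the *shift* $h$. Formally, for a list $X=((B_1,h_1),\dots,(B_N,h_N))$, with repetitions allowed, define

$$\operatorname{val}(X)=w(B_1\cup\dots\cup B_N)+h_1+\dots+h_N ,$$

and let $F(X)\in\{0,1\}$ indicate whether $\operatorname{val}(X)\in A$. Inside a list, a set $B$ stands for $(B,0)$ and a real variable $i$ stands for $(S_i,0)$. Thus $F(Z)=f[Z]$.

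For a fixed list $X$, let $X_I$ be the sublist indexed by $I$. Give the $j$th entry a private new element of weight $h_j$. By Sect. 2.1, with $I$ read as a zero set,

$$I\mapsto F(X_I)\quad\text{belongs to }F_{\mathcal R,\ell+1}.\tag{1}$$

We derive new virtual variables by two rules.

- **Sum.** From $(B,h_1),\dots,(B,h_j)$, where $1\le j\le g$ and repetitions are allowed, derive $(B,h_1+\dots+h_j)$.
- **Core.** Suppose that $B_1,\dots,B_q$ form a sunflower with core $B$ and nonempty petals, and that $h_j+w(B_j\setminus B)=h$ for all $j$. From $(B_1,h_1),\dots,(B_q,h_q)$ derive $(B,h)$.

Let $\mathcal B$ be the family of sets $B$ such that $(B,0)$ is derivable from the real variables. It contains every $S_i$, and its members have size at most $k$. Let $\mathcal D$ be the set of virtual variables derivable from the pairs $(B_1\cup\dots\cup B_k,0)$, where the $B_i\in\mathcal B$ need not be distinct.

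Consecutive uses of Sum can be merged, because a sum of more than $g$ terms has two equal nonempty prefix sums and can be shortened. Each use of Core makes the set smaller. So every member of $\mathcal D$ has a derivation tree of constant size, whose leaves are real variables and whose inner nodes are sums, cores and unions. A *description* records the tree, the kind of each node and the indices at the leaves. It does not record any set of monomials. There are $n^{O(1)}$ descriptions.

**Lemma 6.** *Given access to $f$ and descriptions of constantly many members of $\mathcal D$, one can compute $F(X)$ in polynomial time for every list $X$ made of these members and real variables.*

*Proof.* We admit the nodes of the trees one at a time, children first. It suffices to reduce lists containing the new node $v$ to lists without it in polynomial time, since there are only constantly many such reductions.

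If $v$ is a sum or a union, replace each copy of it by its children. This preserves $\operatorname{val}$.

Suppose $v=(B,h)$ is a core with children $v_j=(B_j,h_j)$. By (1) and Theorem 3, it suffices to treat lists of length at most $t$. Write such a list as $(X,v)$. If the petal $B_j\setminus B$ misses all the sets in $X$, then $\operatorname{val}(X,v_j)=\operatorname{val}(X,v)$. These sets have at most $\ell t<q/2$ elements in total, and the petals are disjoint. Hence $F(X,v)$ is the majority of the values $F(X,v_j)$. Repeating this for each copy of $v$ leaves at most $q^t$ lists without $v$. □

For $W\subseteq U$, let $H(W)$ be the additive subgroup generated by the shifts of all $(B,h)\in\mathcal D$ with $B\subseteq W$. These are the shifts that we can apply without side effects once $W$ has been killed. The group $H(W)$ grows with $W$.

### 3.2 Idea of the Learning Algorithm

Suppose that $H(\emptyset)=\mathcal R$. We could then test whether $P[Z]+h\in A$ for every $h$. This would determine $P[Z]$ up to a translation preserving $A$, and interpolation would finish the job.

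In general the available shifts depend on which monomials are dead. We shall find a family of constantly many sets that governs this dependence. Once the appropriate members have been killed, all remaining variation of $P$ lies in the group of available shifts.

A second obstacle is that $f$ need not reveal which variables kill a given set. Over $\mathbb Z_3$, for instance, $x_M+x_{M'}$ with accepting set $\{2\}$ reveals only $M\cup M'$. We therefore use all the variables that behave as though they killed it.

### 3.3 Existence of a Magic Family

For $h\in\mathcal R$ and $M\in U$, put $\mathcal D_h=\{B:(B,h)\in\mathcal D\}$ and $\mathcal B_M=\{B\in\mathcal B:M\in B\}$.

**Lemma 7.** *Each family $\mathcal D_h$ and each family $\mathcal B_M$ has $O(1)$ inclusion-minimal members.*

*Proof.* If there are sufficiently many, the sunflower lemma and the pigeonhole principle give minimal members $B_1,\dots,B_q$ that form a sunflower whose petals all have the same weight $a$. These members are incomparable, so the petals are nonempty. We show that the core $B$ belongs to the family, contradicting minimality.

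For $\mathcal D_h$, Core gives $(B,h+a)$. Since $gh=0$, Sum gives each $(B_j,0)$, and then Core gives $(B,a)$. Finally Sum gives $(B,h+a+(g-1)a)=(B,h)$.

For $\mathcal B_M$, Core gives $(B,a)$ and Sum gives $(B,0)$. Moreover $M\in B$, since $M$ lies in every $B_j$. □

The *cells* of a family $\mathcal V\subseteq\mathcal B$ are the classes of $\bigcup\mathcal V$ under the relation of lying in the same members of $\mathcal V$. Call a set $C$ *bad* if it is a cell of some $\mathcal V\subseteq\mathcal B$ for which $w(C)\notin H(\bigcup\mathcal V)$.

**Lemma 8.** *Some set of $O(1)$ monomials meets every bad set.*

*Proof.* Let $C$ be bad, as witnessed by $\mathcal V$. Choose $B_1\in\mathcal V$ containing $C$. For each of the at most $k-1$ elements of $B_1\setminus C$, choose a member of $\mathcal V$ that separates it from $C$. Repeating members if necessary, we obtain $B_1,\dots,B_k$ of which $C$ is a cell. By monotonicity, $w(C)\notin H(B_1\cup\dots\cup B_k)$.

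Bad sets have size at most $k$. So it suffices to bound the size of a pairwise disjoint family of them, since the union of a maximal such family meets them all. Suppose that there are sufficiently many disjoint bad sets $C^j$, with witnesses $B^j_1,\dots,B^j_k$. For nonempty $I\subseteq[k]$ write $B^j_I=\bigcup_{i\in I}B^j_i$.

Pass to a subsequence in which the sets $B^j_{[k]}$ form a sunflower, with core $W$. Discard the at most $\ell$ indices for which $C^j$ meets $W$. By the pigeonhole principle, keep $q$ indices such that, for every $I$, neither $B^j_I\cap W$ nor $h_I=w(B^j_I\setminus W)$ depends on $j$.

For fixed $I$, the sets $B^j_I$ form a sunflower with petals $B^j_I\setminus W$ and core contained in $W$. Also $(B^j_I,0)\in\mathcal D$. Either some petal is empty and $h_I=0$, or Core applies. In both cases $h_I\in H(W)$.

By inclusion–exclusion, the indicator of the cell $C^j$ is an integer combination of the indicators of the sets $B^j_I$. Hence $w(C^j)=w(C^j\setminus W)$ is an integer combination of the $h_I$. It therefore lies in $H(W)\subseteq H(B^j_{[k]})$, a contradiction. □

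For a family $L$ of sets of monomials, write $W_L=\bigcup L$ and $H_L=H(W_L)$.

**Theorem 9.** *There is a family $\mathcal J\subseteq\mathcal B$ of constant size with the following property. Let $Z\subseteq[n]$, and let $L\subseteq\mathcal J$ contain every $B\in\mathcal J$ that is a subset of $S_i$ for some $i\in Z$. Then $w(S_Z\setminus W_L)\in H_L$.*

*Proof.* Let $E$ be the union of the set from Lemma 8 and the minimal members of all the families $\mathcal D_h$. By Lemma 7 it has constant size, and by construction $H(W)=H(W\cap E)$ for every $W$. Let $\mathcal J$ consist of the minimal members of the families $\mathcal B_M$ with $M\in E$. It too has constant size.

Suppose $i\in Z$ and $M\in S_i\cap E$. Then $S_i$ contains a minimal member of $\mathcal B_M$, and that member lies in $L$. Therefore $S_Z\cap E\subseteq W_L$.

The set $S_Z\setminus W_L$ is a union of cells of $L\cup\{S_i:i\in Z\}$. These cells miss $E$, so none is bad. Their total weight thus lies in $H(W_L\cup S_Z)=H(W_L\cap E)=H_L$. □

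We call $\mathcal J$ a *magic family*.

### 3.4 Properties of Polynomials Equipped with a Magic Family

For $B\in\mathcal J$ define

$$D_B=\{i\in[n]: F(X,i,B)=F(X,i)\text{ for all }X\subseteq[n]\sqcup\mathcal J\}.$$

If $B\subseteq S_i$, then $i\in D_B$. By (1) and Corollary 4 it suffices to test the sets $X$ with $|X|\le t$. So Lemma 6 computes every $D_B$ in polynomial time from descriptions of the members of $\mathcal J$.

Define the *pattern* of a zero set $Z$, and the variables allowed by a pattern $L$, by

$$L(Z)=\{B\in\mathcal J:Z\cap D_B\ne\emptyset\},\qquad V_L=[n]\setminus\bigcup_{B\in\mathcal J\setminus L}D_B .$$

Always $Z\subseteq V_{L(Z)}$. Appending the members of $L(Z)$ to $Z$ one at a time, and using the definition of $D_B$ at each step, gives

$$f[Z]=F(Z,L(Z)).\tag{2}$$

Let $P_L$ be $P$ with the monomials of $W_L$ deleted. Then $P_L[Z]=w(S_Z\cup W_L)=\operatorname{val}(Z,L)$. Define a coset and a subgroup by

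$$\Gamma_L=w(W_L)+H_L,\qquad K_L=\{h\in H_L:(A\cap\Gamma_L)+h=A\cap\Gamma_L\}.$$

For each $h\in H_L$, fix a list $X_{L,h}$ of at most $g$ members of $\mathcal D$ whose sets lie in $W_L$ and whose shifts sum to $h$.

The *advice* consists of $A$, all $H_L$ and $\Gamma_L$, and descriptions of the members of $\mathcal J$ and of the lists $X_{L,h}$. It ranges over $n^{O(1)}$ possibilities.

**Lemma 10.** *(a) Given the advice, $P_L[Z]$ modulo $K_L$ can be computed in polynomial time whenever $Z\subseteq V_L$.*

*(b) The pair $(Q,A)$ computes $f$ whenever*

$$Q[Z]\equiv P_{L(Z)}[Z]\pmod{K_{L(Z)}}\quad\text{for all }Z.\tag{3}$$

*Proof.* Let $Z\subseteq V_L$. If $B\in\mathcal J$ and $B\subseteq S_i$ for some $i\in Z$, then $i\in D_B$, which forces $B\in L$. So Theorem 9 applies and gives $P_L[Z]\in\Gamma_L$.

The bit $F(Z,L,X_{L,h})$ tells whether $P_L[Z]+h\in A$, and Lemma 6 computes it. Two elements of $\Gamma_L$ give the same bits for all $h\in H_L$ exactly when their difference is in $K_L$. This proves (a).

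For (b), take $L=L(Z)$. By (2), $f[Z]=1$ if and only if $P_L[Z]\in A$. Since $P_L[Z]\in\Gamma_L$, adding an element of $K_L$ does not affect this condition. □

**Lemma 11.** *A read-$k$ polynomial with coefficients in a fixed finite Abelian group can be found in polynomial time from queries to its values.*

*Proof.* For each $i$, subtract the restriction to $x_i=0$ from the restriction to $x_i=1$. The difference $R$ has at most $k$ monomials and determines the terms containing $x_i$. For a set $Y$ of variables, let $R^Y$ be $R$ with all other variables fixed to 1. It can be computed from $2^{|Y|}$ values of $R$.

Among the sets with $|Y|\le k$, choose one that maximizes the number of monomials of $R^Y$. Any $k$ distinct sets can be told apart by at most $k-1$ elements. So the maximum equals the number of monomials of $R$, and these monomials have distinct intersections with the chosen $Y$. The polynomials $R^{Y\cup\{j\}}$ then show which of them contain each further variable $j$. Finally, the constant term of the target is its value at the all-zero input. □

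Let $R_L$ be $P_L$ with the variables outside $V_L$ fixed to 1 and the coefficients reduced modulo $K_L$. It is read-$k$, so Lemmas 10(a) and 11 find it.

**Lemma 12.** *There is a constant $k'\ge k$ such that, from the sets $D_B$, the groups $K_L$ and the polynomials $R_L$, one can compute in polynomial time a read-$k'$ polynomial $Q$ over $\mathcal R$ satisfying (3).*

*Proof.* Partition $[n]$ into $b\le2^{|\mathcal J|}$ blocks according to membership in the sets $D_B$. For $M\subseteq[n]$ put

$$y_M=\prod_{\text{blocks }I\text{ meeting }M}(x_{M\cap I}-1).$$

Each $y_M$ equals $x_M$ plus an integer combination of proper submonomials, so the $y_M$ form a basis. Each $y_M$ involves at most $2^b$ monomials $x_{M'}$, and each $x_M$ involves at most $2^b$ elements $y_{M'}$, always with $M'\subseteq M$. Changing basis in either direction therefore takes polynomial time, and multiplies the number of terms containing a given variable by at most $2^b$.

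The set $V_L$ is a union of blocks. Fixing the variables outside it to 1 leaves $y_M$ unchanged if $M\subseteq V_L$, and makes it zero otherwise. Hence

$$R_L=\sum_{M\subseteq V_L}\rho_{L,M}\,y_M,$$

where $\rho_{L,M}$ is the coefficient of $y_M$ in $P_L$, reduced modulo $K_L$.

Call $M$ *coherent* if some $\rho_M\in\mathcal R$ reduces to $\rho_{L,M}$ for every $L$ with $M\subseteq V_L$. Choose $\rho_M=0$ whenever possible. Only the sets $M$ that occur in some $R_L$ need to be examined.

Each $P_L$ differs from $P$ only in monomials of the constant-size set $W_{\mathcal J}$. So, for all but $O(1)$ sets $M$, the coefficient of $y_M$ in every $P_L$ equals its coefficient in $P$. Such an $M$ is coherent, and has $\rho_M=0$ unless $y_M$ occurs in $P$.

The polynomial $e_L=\prod_{B\in L}(1-x_{D_B})\prod_{B\in\mathcal J\setminus L}x_{D_B}$ is the indicator of $L(Z)=L$. Choose lifts $\tilde\rho_{L,M}\in\mathcal R$ of the coefficients $\rho_{L,M}$ and put

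$$Q=\sum_{M\text{ coherent}}\rho_M\,y_M+\sum_{L\subseteq\mathcal J}e_L\sum_{\substack{M\subseteq V_L\\ M\text{ not coherent}}}\tilde\rho_{L,M}\,y_M .$$

The first sum is read-$O(1)$, and the second has $O(1)$ monomials. At a zero set $Z$ of pattern $L$ we have $Z\subseteq V_L$, so every $y_M$ with $M\not\subseteq V_L$ vanishes. Thus $Q[Z]$ reduces to $R_L[Z]$ modulo $K_L$, which is (3). □

### 3.5 The Learning Algorithm

**Algorithm 1: Learn-Read$_{\mathcal R,k}(f)$**

*Input:* Membership queries to $f\in F_{\mathcal R,k}$.

*Output:* A read-$k'$ pair $(Q,A)$ computing $f$, or **fail**.

1. Query all zero sets of size at most $t(k)$. Obtain any other value of $f$ from Theorem 3.
2. Guess the advice.
3. Compute the sets $D_B$.
4. For each $L$, find $R_L$ by Lemmas 10(a) and 11.
5. Construct $Q$ by Lemma 12.
6. If $Q$ is read-$k'$ and $(Q,A)$ agrees with $f$ on all zero sets of size at most $t(k')$, output $(Q,A)$. Otherwise output **fail**.

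**Theorem 13.** *For every $\mathcal R$ and $k$ there is a constant $k'$ such that $F_{\mathcal R,k}$ is exactly learnable in deterministic polynomial time from nonadaptive membership queries, with read-$k'$ polynomials over $\mathcal R$ as hypotheses.*

*Proof.* Run Algorithm 1 on each of the $n^{O(1)}$ guesses. Abandon a run if a step cannot be carried out or exceeds the polynomial time bound valid for correct advice. Every output is correct by Corollary 4, applied with $k'$. The run with correct advice produces an output by Lemmas 10–12. Queries are made only in step 1. □

## 4 Hardness of Preserving the Number of Reads

The gluing in Lemma 12 increases the number of reads. We show that some increase is unavoidable. The reduction is from the NP-complete problem of 2-colouring a 3-uniform hypergraph with no monochromatic edge [12].

Given a hypergraph with at least one edge, we introduce variables in three *classes*, indexed modulo 3. For each vertex $j$ and each $i\in\mathbb Z_6$, there is a variable $a_{j,i}$ of class $i\bmod3$. For each edge $e$ and each $s\in\{0,1\}$, there is a variable $b_{e,s}$ of class $s$. Let $n_0$ be the number of these variables. Define monomials

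$$v_{j,i}=a_{j,i}\prod_{e\ni j}b_{e,i}\quad(i=0,1),\qquad v_{j,i}=a_{j,i}\quad(i=2,3,4,5).$$

For $s\in\{0,1\}$ put

$$T_j^s=\sum_{i\equiv s\ (2)}v_{j,i-1}v_{j,i}v_{j,i+1}-\prod_{i\not\equiv s\ (2)}v_{j,i}.$$

These two polynomials correspond to two triangulations of a hexagon. In $T^s_j$, the factor $v_{j,s}$ occurs in one term and $v_{j,1-s}$ in three. If all variables of class $c$ are fixed to 1, both $T^0_j$ and $T^1_j$ become

$$v_{j,c+1}v_{j,c+2}+v_{j,c+4}v_{j,c+5}.\tag{4}$$

Indeed, for $c=2$, dropping the index $j$, they become $v_0v_1+v_1v_3+v_3v_4-v_1v_3$ and $v_0v_1+v_3v_4+v_4v_0-v_0v_4$. The other cases follow by rotating the indices.

Let $\mu_c$ be the product of all variables of class $c$, and let $\omega=1-(1-\mu_0)(1-\mu_1)(1-\mu_2)$. For a 2-colouring $\sigma$ of the vertices put $G_\sigma=\sum_jT_j^{\sigma(j)}$. Take further variables $z_1,\dots,z_N$, where $N=3\cdot11!\,(11n_0+72)^{12}$, and define

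$$f=1\iff \omega=1\ \text{ and }\ G_\sigma+z_1+\dots+z_N\equiv0\pmod3 .$$

By (4), $f$ does not depend on $\sigma$. Over $\mathbb Z_6$ it is computed by

$$P_\sigma=3\omega+2(G_\sigma+z_1+\dots+z_N)$$

with accepting set $\{3\}$. Each $a$- or $b$-variable lies in four monomials of $\omega$, so $P_\sigma$ is always read-13.

**Lemma 14.** *The function $f$ belongs to $F_{\mathbb Z_6,11}$ if and only if the hypergraph is 2-colourable.*

*Proof.* If $\sigma$ gives every edge both colours, then each $b_{e,s}$ occurs in at most $4+1+3+3=11$ monomials of $P_\sigma$. Every other variable occurs in at most seven.

Conversely, let a read-11 pair $(Q,A)$ compute $f$. We first show that it has essentially the intended form. For each variable $z_i$, consider the set of monomials of $Q$ containing it. Among these sets there is a sunflower with $11n_0+72$ members. At most $11n_0$ monomials contain an $a$- or $b$-variable, so at least 72 petals have no such monomial. Twelve of these petals have the same sum of coefficients, say $h$.

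Fix six of the corresponding twelve variables to 0, and fix all $z$-variables outside the twelve to 1. The core monomials vanish. What remains is a read-11 polynomial $Q'$ in the $a$- and $b$-variables, plus $h$ times the sum of six free $z$-variables. Let $G$ be any $G_\sigma$. Since $3$ divides $N-12$, for all $x$ and all $\tau\in\{0,\dots,5\}$ we have

$$Q'(x)+\tau h\in A\iff\omega(x)=1\ \text{ and }\ G(x)+\tau\equiv0\pmod3 .$$

The right side holds for exactly two values of $\tau$ when $\omega(x)=1$, and for none when $\omega(x)=0$. Both cases occur. The first shows that $A\neq\emptyset$ and $h\notin\{0,3\}$, and the second then excludes $h=\pm1$. So $h=\pm2$, and $Q'(x)+\tau h$ runs twice through the parity class of $Q'(x)$. It follows that $A$ is a singleton $\{\alpha\}$, and that

$$Q'\equiv\alpha+1-\omega\pmod2,\qquad Q'(x)\equiv\alpha+hG(x)\pmod3\ \text{ whenever }\omega(x)=1.\tag{5}$$

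By the first congruence, $Q'$ has at least four monomials whose part in class $s$ is $\mu_s$.

For a vertex $j$ and $s\in\{0,1\}$, let $\mathcal M_{j,s}$ be the set of monomials of $Q'\bmod3$ whose part in class $s$ is exactly $v_{j,s}$. Consider the sum of the corresponding terms. By (4) and (5), fixing class $s+1$ to 1 turns this sum into $h\,v_{j,s-1}v_{j,s}$. Fixing class $s-1$ to 1 turns it into $h\,v_{j,s}v_{j,s+1}$.

In particular $\mathcal M_{j,s}$ is nonempty. It cannot have exactly two members, since they would differ in one of the two other classes and would both survive one of these substitutions. If it has one member, that member must be $v_{j,s-1}v_{j,s}v_{j,s+1}$. The sets $\mathcal M_{j,0}$ and $\mathcal M_{j,1}$ cannot both be singletons, because $v_{j,5}v_{j,0}v_{j,1}$ would then lie in $\mathcal M_{j,1}=\{v_{j,0}v_{j,1}v_{j,2}\}$.

Colour $j$ with $s$ if $|\mathcal M_{j,s}|=1$, and arbitrarily if there is no such $s$. The variable $b_{e,s}$ occurs in every member of the three disjoint sets $\mathcal M_{j,s}$, $j\in e$. It also occurs in four further monomials, since $\mu_s\ne v_{j,s}$. As $4+3+3+3>11$, one of the three sets is a singleton. Hence every edge receives both colours. □

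**Theorem 15.** *Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial time algorithm learns $F_{\mathbb Z_6,11}$ from membership queries with read-11 polynomials over $\mathbb Z_6$ as hypotheses. This remains true if equivalence queries on such hypotheses are allowed.*

*Proof.* Given a hypergraph, construct $P_\sigma$ for an arbitrary $\sigma$ and run the learner on $f$ for its allotted time. Membership queries are answered by evaluating $P_\sigma$. Corollary 4 with $k=13$ lets us compare any read-11 hypothesis with $f$, and find a counterexample if there is one, in polynomial time. By Lemma 14, the learner produces a correct read-11 hypothesis exactly when the hypergraph is 2-colourable. □

## 5 Extension to More Reads

We now let $k$ grow, and assume $k\ge16$ and $n\ge2$. Constants depend only on the ring. Let $m$ be the characteristic of $\mathcal R$, and let $r$ be the number of distinct prime factors of $m$. Let $\Lambda(m,d)$ be the largest number of variables on which OR, or equivalently AND, is computed in degree $d$ over $\mathbb Z_m$. We use the following known bounds.

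**Theorem 16.**

1. *([5, Corollary 12 and Lemma 14]) One may take $c'(\mathcal R,d)\le\Lambda(m,\gamma d)$ for a constant $\gamma$.*
2. *([19]) $\Lambda(m,d)=O(d)$ if $r=1$, and $\Lambda(m,d)\le2^{O(d^{r-1})}$ if $r\ge2$.*
3. *([2]) $\Lambda(m,d)=\Omega(d^r)$.*

The results cited in the first item bound $c'(\mathbb Z_m^l,d)$ in terms of the product $m'$ of the primes dividing $m$. They give the stated form because $\mathcal R$ embeds additively in some $\mathbb Z_m^l$, and $\mathbb Z_{m'}$ embeds additively in $\mathbb Z_m$.

For $r\ge2$ we may therefore apply Lemma 2 with

$$u=2^{O(d^{r-1})},\qquad t=2^{O(d^{r-1}+(\log k)/d)}.\tag{6}$$

For $r=1$ the estimates for $r=2$ remain valid.

**Theorem 17.** *Let $\bar r=\max(r,2)$. The class $F_{\mathcal R,k}$ is exactly learnable from nonadaptive membership queries, with circuits as hypotheses, in deterministic time*

$$n^{\exp\left(O\left((\log k)^{\bar r/(\bar r+1)}\right)\right)}=n^{k^{o(1)}}.$$

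*In particular, functions computed by polynomials with $n^{O(1)}$ monomials are exactly learnable in time $2^{n^{o(1)}}$.*

*Proof.* Take $d=\lceil(\log k)^{1/(\bar r+1)}\rceil$. By (6), both $t$ and $u^d$ are at most $\exp(O((\log k)^{\bar r/(\bar r+1)}))$. Query all zero sets of size at most $t$. With the answers built in, the procedure of Theorem 3 evaluates $f$ in time $n^{O(t+u^d)}$. Convert it to a circuit with polynomial overhead. □

A sparse polynomial for OR gives a lower bound.

**Lemma 18.** *Suppose OR on $s$ variables is computed over $\mathbb Z_m$ with fewer than $k$ nonconstant monomials. For $n\ge s$, deterministic learning of $n$-variable functions computed over $\mathbb Z_m$ with at most $k$ monomials requires at least $\binom ns-1$ membership queries.*

*Proof.* After subtracting its constant term, the polynomial $Q$ for OR vanishes only at the all-zero input. For $T\subseteq[n]$ of size $s$, consider

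$$\big(1+Q((x_i)_{i\in T})\big)\prod_{i\notin T}x_i$$

with accepting set $\{1\}$. It has at most $k$ monomials and accepts only the zero set $T$. A query answered by 0 eliminates at most one of these $\binom ns$ functions. □

Let $q_m(n,k)$ be the least number of membership queries with which a deterministic learner, possibly adaptive, identifies every $n$-variable member of $F_{\mathbb Z_m,k}$. Put $\theta_m(k)=\limsup_{n\to\infty}\log_n q_m(n,k)$.

**Theorem 19.** *If $m$ is a prime power, then $\theta_m(k)=\Theta(\log k)$. If $r\ge2$, then*

$$\Omega\!\left(\frac{(\log k)^r}{(\log\log k)^{r-1}}\right)\le\theta_m(k)\le2^{O((\log k)^{1-1/r})}.$$

*Proof.* Theorem 3 gives $\theta_m(k)\le t$ for every $t$ allowed by Lemma 2. For $r=1$ take $d=\lceil\log k\rceil$, so that $u=O(d)$ and $t=O(d)$. For $r\ge2$ take $d=\lceil(\log k)^{1/r}\rceil$ in (6).

For the lower bounds, split $s$ variables into $\lceil s/\log s\rceil$ groups of size at most $\lceil\log s\rceil$, with logarithms to base 2. The OR of a group is a $0/1$-valued polynomial with at most $2s$ monomials. Substitute these into a polynomial for OR of degree $O((s/\log s)^{1/r})$, which exists by Theorem 16. The result computes OR on $s$ variables with $\exp(O(s^{1/r}(\log s)^{1-1/r}))$ monomials. So Lemma 18 applies with $s=\Omega((\log k)^r/(\log\log k)^{r-1})$, for every $r\ge1$, and gives $\theta_m(k)\ge s$. □

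The remaining gap is tied to the gap in the degree of OR.

**Theorem 20.** *For every fixed $m$ the following are equivalent.*

1. *OR on $n$ variables requires degree $n^{\Omega(1)}$ over $\mathbb Z_m$.*
2. *$q_m(n,k)\le n^{(\log k)^{O(1)}}$.*
3. *Functions computed over $\mathbb Z_m$ with at most $n$ monomials are deterministically learnable from $n^{(\log n)^{O(1)}}$ membership queries.*

*Proof.* Statement 1 says that $\Lambda(m,d)$ is polynomially bounded in $d$. Under this assumption take $d=\lceil\log k\rceil$ and $u=d^{O(1)}$ in Lemma 2. Then $(2ku)^{1/d}=O(1)$, so $t=(\log k)^{O(1)}$, and statement 2 follows from Theorem 3. Statement 2 implies statement 3 by taking $k=n$.

Assume statement 3 and let $s=\Lambda(m,d)$. A polynomial of degree $d$ in $s$ variables has fewer than $(s+1)^d$ nonconstant monomials. Apply Lemma 18 with $n=k=(s+1)^d+s$. Since $n\ge2s$,

$$2^s-1\le\binom ns-1\le n^{(\log n)^{O(1)}}.$$

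Thus $s\le(d\log s)^{O(1)}$ for large $d$, and so $s\le d^{O(1)}$. □

## 6 Future Work

Both $k'$ and the exponent of the running time in Theorem 13 come from repeated use of the sunflower lemma, and they are large. We do not know whether a polynomial hypothesis can be found within the time bound of Theorem 17, or whether $k'=O(k)$ is achievable in polynomial time.

Over $\mathbb Z_2$, Lemma 11 learns with $k'=k$. The reduction in Sect. 4 uses one prime to hide information about the other. It leaves open whether $k'=k$ is possible over $\mathbb Z_3$ or $\mathbb Z_4$.

Finally, the lower bound of Lemma 18 does not apply to learners with equivalence queries. Over fixed prime fields these queries give time polynomial in both $n$ and $k$ [17, 3]. It is natural to ask whether, over $\mathbb Z_6$, they at least make the exponent of $n$ independent of $k$.
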